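# Identifying the Potential of a Continuous Game from Pairwise Preference Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an ordinal potential game, each player's comparisons of its own actions agree with one latent function, the potential. We ask whether these unilateral comparisons determine how the potential ranks profiles that differ in several actions. For analytic potentials with positive definite Hessian and compact sublevel sets, we prove that they do, with two possible exceptions. Either the game is separable, or all actions are scalar and the indifference moves of every pair of players are periodic. If the competing potential is also analytic, the second exception requires the equilibrium Hessian to come from a finite root system. Linear Cournot oligopoly corresponds to the root system $A_N$, which explains why its two classical potentials rank profiles differently. Among symmetric oligopolies with at least three firms and analytic log-concave margins, it is the only exception. We also show that generic $C^2$ potentials are identifiable. In identifiable quadratic games of dimension at least three, a joint comparison with relative gap $\varepsilon$ is certified by $O(\log^3(2/\varepsilon))$ unilateral comparisons.

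## 1 Introduction

Pairwise preference feedback tells a player which of two of its own actions is better while the other players stand still. Barakat (2026) shows that this feedback identifies neither external regret nor coarse correlated equilibria. That work therefore builds learning dynamics on the direction of each player's gradient and discards its magnitude. Its Nash convergence results assume an ordinal potential, which serves as an unobserved Lyapunov function.

The potential is often of interest in itself. In a team it is the common objective. Its ranking of profiles decides whether a coordinated change is an improvement, and which profile is best under a new shared constraint. These questions concern profiles that no single player can compare.

Sometimes they have no answer. Consider two Cournot firms with profits $q_i(12-q_1-q_2)$, and write $q_0=12-q_1-q_2$. Up to increasing transformations, the two potentials of Monderer and Shapley (1996), written as costs, are
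$$q_0^2+q_1^2+q_2^2\qquad\text{and}\qquad -q_0q_1q_2 .$$
They agree on every unilateral comparison. Yet the first prefers $(5,6)$ to $(2,8)$, and the second prefers $(2,8)$ to $(5,6)$. We therefore ask:

> *When do the players' unilateral preferences determine the potential's ranking of all action profiles?*

The example turns out to be exceptional. A player who switches to an equally good action reflects the profile within a level set of every potential. Chains of these reflections usually determine the level set. In linear Cournot oligopoly they only permute $q_0,\dots,q_N$.

### 1.1 Contributions

**1. The obstructions to identifiability.** An analytic regular potential (Section 2) is unique among $C^1$ ordinal potentials, up to increasing transformations, unless it is *separable* or *periodic*. An analytic competitor can exist in a non-separable game only if the Hessian comes from a finite root system. Conversely, separability or a finite group of reflections always produces a competitor (Theorem 3.1). This gives an exact criterion for two-player games and for all games in which some action has dimension at least two (Corollary 3.2). We also construct five-player games showing that the necessary and the sufficient conditions differ in general (Proposition 3.4).

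**2. Generic games and Cournot oligopoly.** Identifiability is generic without analyticity (Theorem 3.5). With at least three firms and an analytic log-concave margin, the Monderer–Shapley ordinal potential is identifiable if and only if demand is not linear (Theorem 3.6).

**3. Joint comparisons from unilateral ones.** In an identifiable quadratic game, every profile of lower potential is reached exactly by an improvement path. In dimension at least three, polylogarithmically many steps suffice (Theorem 4.1). For smooth strongly convex potentials, identifiability implies that any fit to increasingly dense comparisons recovers the joint ranking (Proposition 4.2).

### 1.2 Related Work

**Ordinal potentials.** Exact potentials are unique up to a constant (Monderer and Shapley, 1996). Work on ordinal potentials has concentrated on existence, through improvement cycles (Voorneveld and Norde, 1997) or cross-derivatives (Ewerhart, 2020). Barakat (2026) shows that, under nondegeneracy, each block of the potential's gradient is aligned with the corresponding player's gradient. We determine when the relative sizes of these blocks are fixed as well. To our knowledge, this uniqueness question has not been studied.

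**Reflection groups.** Eaton and Perlman (1977) prove that an infinite irreducible reflection group is dense in the orthogonal group. Burchard, Chambers and Dranovski (2015) use such density to derive radial symmetry from finitely many foldings. Once indifference moves are recognized as reflections, our identifiability criterion for *quadratic* games follows quickly from the Eaton–Perlman theorem. The nonlinear results need other arguments, since the reflections are no longer isometries. Our path-length bound uses a Solovay–Kitaev-type theorem of Varjú (2013); see also Kuperberg (2023).

**Circle maps, separability and estimation.** John (1941) studied the alternation of horizontal and vertical chords of a convex curve in connection with the wave equation. Our treatment of two scalar players uses this map. Our notion of separability is modeled on implicit separability in consumer theory (Blackorby, Primont and Russell, 1978). The passage from identification to consistent estimation is a compactness argument in the style of Chambers, Echenique and Lambert (2021).

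## 2 Ordinal Potential Games with Pairwise Preference Feedback

**Notation.** There are $N\ge2$ players with actions $x_i\in\mathbb R^{d_i}$, and $d=\sum_i d_i$. For $I\subseteq[N]$, let $E_I\subseteq\mathbb R^d$ be the coordinate subspace of the players in $I$. We write $d_I$ for its dimension and $\nabla_I$ for the corresponding block of the gradient. Analytic means real analytic.

**Regular potentials.** Profiles range over an open convex set $\Omega\subseteq\mathbb R^d$. A function $\Phi\in C^2(\Omega)$ is *regular* if $\nabla^2\Phi\succ0$ everywhere and $\{y\in\Omega:\Phi(y)\le\Phi(x)\}$ is compact for every $x\in\Omega$. This covers strongly convex potentials on $\mathbb R^d$. It also covers any $C^2$ potential on a small sublevel neighborhood of an interior nondegenerate local minimum. Throughout, $\Phi$ is regular and $x^\star$ is its minimizer, which is the unique Nash equilibrium in $\Omega$.

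**Pairwise comparison feedback.** A pair $(x,y)\in\Omega^2$ is *unilateral* if $y-x\in E_i$ for some $i$. On such a pair the oracle reports player $i$'s preference, which equals $\operatorname{sgn}(\Phi(y)-\Phi(x))$. An *ordinal potential* is any $\Psi\in C^1(\Omega)$ that gives the same signs on all unilateral pairs.

**Definition 2.1 (Identifiability).** A *rival* of $\Phi$ is an ordinal potential that is not of the form $\phi\circ\Phi$ with $\phi$ strictly increasing. We call $\Phi$ *identifiable* if it has no rival.

**Indifference reflections.** For $u\ne0$, the line $x+\mathbb Ru$ meets $\{\Phi\le\Phi(x)\}$ in a segment, possibly a single point. One endpoint is $x$. We write the other as
$$R_u(x)=x+t_u(x)\,u .$$
The maps $R_u$ with $u\in E_i\setminus\{0\}$ are the *indifference moves* of player $i$, and the oracle determines them. If $d_i=1$, there is only one such map, written $R_i$. If all actions are scalar, $\Gamma$ denotes the group generated by $R_1,\dots,R_N$.

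**Lemma 2.2 (Reflections).** *The map $R_u$ is a $C^1$ involution of $\Omega$, and it is analytic if $\Phi$ is. If $\langle\nabla\Phi(x),u\rangle=0$ and $H=\nabla^2\Phi(x)$, then $R_u(x)=x$ and*
$$DR_u(x)h=h-2\frac{\langle Hu,h\rangle}{\langle Hu,u\rangle}\,u .$$

An *invariant* is a $C^1$ function preserved by all indifference moves of all players. It is *trivial* if it is a function of $\Phi$.

**Lemma 2.3 (Rivals and invariants).** *Every rival is a nontrivial invariant. If $\Phi$ is analytic and has a nontrivial analytic invariant, then it has a rival that is analytic and regular.*

**The equilibrium Hessian.** Let $A=\nabla^2\Phi(x^\star)$. The *interaction graph* joins $i\neq j$ when the block $A_{ij}$ is nonzero. The map $s_u=DR_u(x^\star)$ is an orthogonal reflection for the inner product defined by $A$. Let $W\subseteq O(A)$ be the group generated by the $s_u$ with $u\in\bigcup_iE_i\setminus\{0\}$. For scalar players $i,j$, define $\theta_{ij}\in(0,\pi)$ by $\cos\theta_{ij}=A_{ij}/\sqrt{A_{ii}A_{jj}}$. The product of their two reflections is a rotation by $2\theta_{ij}$.

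## 3 Identifiability of the Potential

### 3.1 Separability and Periodicity Are the Only Obstructions

For a coalition $I$, the set of its weakly improving joint deviations is
$$K_I(x)=\{y_I:(y_I,x_{-I})\in\Omega,\ \Phi(y_I,x_{-I})\le\Phi(x)\}.$$

- We call $\Phi$ **separable** if, for some nonempty $I\subsetneq[N]$, the set $K_I(x)$ is unchanged by every indifference move of every player outside $I$. Sums $f(x_I)+g(x_{-I})$ are the simplest examples.
- We call $\Phi$ **periodic** if all actions are scalar and $R_iR_j$ has finite order for all $i,j$.

**Theorem 3.1 (Obstructions to identifiability).** *Let $\Phi$ be analytic.*

1. *If $\Phi$ has a rival, then it is separable or periodic.*
2. *If $\Phi$ has an analytic rival, then it is separable, or it is periodic and $W$ is finite.*
3. *If $\Phi$ is separable, or if all actions are scalar and $\Gamma$ is finite, then $\Phi$ has an analytic regular rival.*

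Part 1 is global. The rival is only assumed to be $C^1$, and it may coincide with $\Phi$ near the equilibrium.

**Corollary 3.2 (Exact criteria).** *Let $\Phi$ be analytic. If $\Phi$ is not periodic, and in particular if some $d_i\ge2$, then it is identifiable if and only if it is not separable. If $N=2$ and both actions are scalar, then $\Phi$ is identifiable if and only if it is not periodic.*

### 3.2 A Test at the Equilibrium

**Corollary 3.3 (Hessian test).** *Let $\Phi$ be analytic with a connected interaction graph. If some $d_i\ge2$, or some $\theta_{ij}\notin\pi\mathbb Q$, then $\Phi$ is identifiable. If $W$ is infinite, then $\Phi$ has no analytic rival.*

The test uses only preferences. For scalar players, $\cos^2\theta_{ij}$ is the product of the slope of $i$'s best response in $x_j$ and the slope of $j$'s best response in $x_i$, and $\cos\theta_{ij}$ has the sign opposite to these slopes.

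For $N\ge3$ and a connected graph, a finite $W$ has type $A_N$, $B_N$, $D_N$, $E_6$, $E_7$, $E_8$, $F_4$, $H_3$ or $H_4$ (Humphreys, 1990, Chapter 2). So for each such $N$, only finitely many connected Hessians allow an analytic rival, up to rescaling the actions.

Parts 2 and 3 of Theorem 3.1 leave the periodic games with finite $W$ and infinite $\Gamma$ undecided. Both outcomes occur there.

**Proposition 3.4 (Neither implication reverses).** *There are two analytic, periodic, non-separable five-player games with the same equilibrium Hessian, finite $W$ and infinite $\Gamma$, such that one is identifiable and the other has an analytic rival.*

Analyticity is not needed for a generic statement. Fix $0<\mu<L$. Let $\mathcal F$ be the set of $\Phi\in C^2(\mathbb R^d)$ with $\mu\,\mathrm{Id}\preceq\nabla^2\Phi\preceq L\,\mathrm{Id}$. It is a Baire space under $C^2$ convergence on compact sets.

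**Theorem 3.5 (Generic identifiability).** *The identifiable potentials form a residual subset of $\mathcal F$.*

### 3.3 Cournot Oligopoly

Firm $i$ earns $q_i\,p(Q)$, where $Q=\sum_kq_k$ and $p$ is price minus a common marginal cost. Assume that $p$ is continuous on $[0,\bar Q]$ with $p(\bar Q)=0$, and that it is positive, analytic and log-concave on $(0,\bar Q)$. On $\Omega=\{q>0:Q<\bar Q\}$, the Monderer–Shapley ordinal potential has the regular form
$$\Phi(q)=-\sum_i\log q_i-\log p(Q).$$

**Theorem 3.6 (Linear demand is the only exception).** *For $N\ge3$, this potential is identifiable if and only if $p$ is not affine.*

For affine $p$, put $q_0=\bar Q-Q$. Then $R_i$ exchanges $q_0$ and $q_i$, so $\Gamma$ is the symmetric group $S_{N+1}$, the reflection group of type $A_N$. By Lemma A.2, the sum $\sum_{k=0}^Nf(q_k)$ is an ordinal potential for every strictly convex $f\in C^1$. The two potentials in the introduction correspond to $f(q)=q^2$ and $f(q)=-\log q$.

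## 4 Learning Joint Comparisons from Unilateral Comparisons

### 4.1 Improvement Paths in Quadratic Games

An *improvement path* is a finite sequence of unilateral moves, each strictly preferred by the mover. One comparison verifies each step. A path from $x$ to $y$ certifies that every function consistent with the oracle, continuous or not, is smaller at $y$ than at $x$.

**Theorem 4.1 (Short certificates).** *Let $\Phi(x)=\frac12\langle Ax,x\rangle$ on $\mathbb R^d$, with $A\succ0$. The following are equivalent.*

*(a) $\Phi$ is identifiable.*

*(b) The interaction graph is connected and $W$ is infinite.*

*(c) Whenever $\Phi(y)<\Phi(x)$, there is an improvement path from $x$ to $y$.*

*Suppose these conditions hold and $d\ge3$. If $\Phi(y)\le(1-\varepsilon)\Phi(x)$ with $x\ne0$ and $0<\varepsilon\le1$, then $C_A\log^3(2/\varepsilon)$ steps suffice, where $C_A$ depends only on the game.*

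### 4.2 Consistent Recovery

Let $\mathcal C$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient.

**Proposition 4.2 (Consistency).** *Let $\Phi\in\mathcal F$ be identifiable. Query a sequence of pairs that is dense in each player's set of unilateral pairs, and let $\Psi_n\in\mathcal C$ agree with the first $n$ answers. If $\Phi(y)<\Phi(x)$, then $\Psi_n(y)<\Psi_n(x)$ for all large $n$. Moreover,*
$$\frac{\nabla\Psi_n}{\|\nabla\Psi_n\|}\longrightarrow\frac{\nabla\Phi}{\|\nabla\Phi\|}\quad\text{locally uniformly on }\mathbb R^d\setminus\{x^\star\}.$$

In particular, comparisons recover the ratios $\|\nabla_i\Phi\|/\|\nabla_j\Phi\|$ that block normalization removes.

## 5 Conclusion and Future Work

For analytic regular potentials, unilateral preferences determine the joint ranking outside the separable and periodic cases. Two questions about periodic games remain open. When $W$ is infinite and the game is not separable, we exclude analytic rivals but not $C^1$ rivals. When $W$ is finite and $\Gamma$ is infinite, both outcomes occur and we have no criterion that distinguishes them. It would also be useful to obtain rates in Proposition 4.2.

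## Appendix A. Proofs for Section 2: Reflections and Invariants

### A.1 Preliminaries

We use three published results.

- **(EP)** An infinite subgroup of $O(n)$ that is generated by reflections and acts irreducibly is dense in $O(n)$ (Eaton and Perlman, 1977).
- **(P)** For an orientation-preserving circle homeomorphism without periodic points, all orbits have the same $\omega$-limit set (Poincaré; see Katok and Hasselblatt, 1995, Section 11.2).
- **(V)** Let a finite inverse-closed set generate a dense subgroup of a compact connected semisimple Lie group. Then, for some $C$ and all $\eta\in(0,1]$, the words of length at most $C\log^3(2/\eta)$ form an $\eta$-net (Varjú, 2013).

A subspace preserved by $s_u$ either contains $u$ or is $A$-orthogonal to $u$. Hence $W$ is irreducible when the interaction graph is connected.

The restriction of $\Phi$ to an affine slice is regular, and $\Phi$ tends to $\sup_\Omega\Phi$ at both ends of every line in $\Omega$. In a slice of dimension at least two, every non-minimal level set bounds a convex body. It is therefore a compact connected $C^1$ hypersurface.

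### A.2 Proof of Lemma 2.2

Let $g(t)=\int_0^1\langle\nabla\Phi(x+stu),u\rangle\,ds$, so that $\Phi(x+tu)-\Phi(x)=t\,g(t)$. We have
$$g'(t)=\int_0^1s\,\langle\nabla^2\Phi(x+stu)u,u\rangle\,ds>0 .$$
Since $\Phi(x+tu)>\Phi(x)$ near both ends of the line, $g$ changes sign. Its unique zero is $t_u(x)$, and the implicit function theorem gives the stated regularity. The map $R_u$ exchanges the endpoints of a segment, so it is an involution.

If $\langle\nabla\Phi(x),u\rangle=0$, then $t_u(x)=0$. At that point $\partial_tg=\frac12\langle Hu,u\rangle$ and $\nabla_xg=Hu$. Thus $\nabla t_u(x)=-2Hu/\langle Hu,u\rangle$. ∎

### A.3 Proof of Lemma 2.3

**Lemma A.1 (Multipliers).** *Let $w$ be an invariant. Then $\nabla_iw=0$ wherever $\nabla_i\Phi=0$. Elsewhere, $\nabla_iw=\lambda_i\nabla_i\Phi$ for a continuous function $\lambda_i$.*

*Write $i\sim j$ if $\lambda_i=\lambda_j$ on the dense open set where all blocks of $\nabla\Phi$ are nonzero. If $d_I\ge2$ and all members of $I$ are equivalent, then $w\circ R_u=w$ for every $u\in E_I\setminus\{0\}$. In particular, $w$ is trivial if all players are equivalent.*

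*Proof.* Let $u\in E_i\setminus\{0\}$ be orthogonal to $\nabla_i\Phi(x)$. Then $R_u(x)=x$ and $DR_u(x)u=-u$. Differentiating $w\circ R_u=w$ gives $\langle\nabla_iw(x),u\rangle=0$, which proves the first two claims.

If all members of $I$ are equivalent, then $\nabla_Iw$ and $\nabla_I\Phi$ are linearly dependent on a dense set, hence everywhere. So $w$ is constant on each level set of $\Phi(\cdot,x_{-I})$, because these sets are points or connected regular hypersurfaces. ∎

A coalition as in Lemma A.1 can be treated as a single player, with multiplier $\lambda_I$.

**Lemma A.2.** *Every strictly convex invariant $\Psi$ is an ordinal potential.*

*Proof.* Take a unilateral pair $x\ne y$ and let $u=y-x$. At most one of the two points minimizes $\Phi$ on their line, so we may assume $R_u(x)\ne x$. Each of $\Phi$ and $\Psi$ takes equal values at $x$ and $R_u(x)$. By strict convexity, each is strictly smaller between these points and strictly larger on the rest of the line. Hence they compare $y$ with $x$ in the same way. ∎

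*Proof of Lemma 2.3.* An ordinal potential preserves ties, so it is an invariant. Suppose it equals $\phi\circ\Phi$. A ray from $x^\star$ in a direction of $E_1$ meets every level of $\Phi$, and all pairs on this ray are unilateral. Hence $\phi$ is strictly increasing. This proves the first claim.

For the second claim, let $w$ be a nontrivial analytic invariant. If $c_1=\sup\Phi$ is finite, replace $\Phi$ by $1/(c_1-\Phi)$, which is again regular. After adding a constant, we may assume $\Phi(\Omega)=[0,\infty)$. Set
$$M(c)=c+1+\max_{\Phi\le c}\Big(|w|+\|\nabla^2w\|\,\|(\nabla^2\Phi)^{-1}\|\Big).$$
Choose integers $n_k\ge k$ so large that $(c/k)^{n_k}$ and its derivative exceed $M(k+2)$ on $[k+1,k+2]$. The function
$$\phi(c)=M(2)(1+c)+\sum_{k\ge1}(c/k)^{n_k}$$
is entire. On $[0,\infty)$ it is convex and satisfies $\phi\ge M$ and $\phi'\ge M$.

Then $\Psi=\phi\circ\Phi+w$ satisfies $\nabla^2\Psi\succ0$ and $\Psi\ge\Phi$, so it is regular. It is a nontrivial analytic invariant, and by Lemma A.2 it is a rival. ∎

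## Appendix B. Proofs for Section 3: Identifiability of the Potential

### B.1 Three Rigidity Lemmas

**Proof idea.** A rival has different multipliers for two players at some profile. The first two lemmas show that their indifference moves must then close up near that profile. Analyticity of $\Phi$ extends the resulting identity to all of $\Omega$.

**Lemma B.1 (Two scalar players).** *Let $w$ be an invariant, and suppose $d_i=d_j=1$ and $i\not\sim j$. Then $(R_iR_j)^m=\mathrm{id}$ on some open ball, for some $m\ge1$. If $\Phi$ is analytic, this identity holds on $\Omega$.*

*Proof.* Let $U$ be the nonempty open set where $\lambda_i$ and $\lambda_j$ are defined and differ. Fix $x\in U$, and let $C$ be the level curve of $\Phi$ through $x$ in the $(i,j)$-slice. The derivative of $w$ at $x$ along the tangent vector $(\partial_j\Phi,-\partial_i\Phi)$ is
$$(\lambda_i-\lambda_j)\,\partial_i\Phi\,\partial_j\Phi\ne0 .$$
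So $w$ is not constant on any arc around $x$.

The map $T=(R_iR_j)^2$ is an orientation-preserving homeomorphism of $C$, and it preserves $w$. If it had no periodic point, (P) would make $w$ constant on $C$. Hence some power $T^n$ has a fixed point on $C$.

Suppose $T^n(x)\ne x$, and consider the component of $C\setminus\operatorname{Fix}(T^n)$ that contains $x$. Under iteration of $T^n$, all points of this arc converge to the same endpoint. Then $w$ is constant on the arc, a contradiction.

Thus the closed sets $\operatorname{Fix}((R_iR_j)^m)$, $m\ge1$, cover $U$. By Baire's theorem, one of them has interior. The last claim follows from the identity theorem. ∎

**Lemma B.2 (A coalition and an outsider).** *Let $w$ be an invariant. Let $I$ consist of equivalent players, with $d_I\ge2$, and let $j$ be inequivalent to them. Then there is a nonempty open set $U$ on which*
$$t_u\circ R_v=t_u\qquad\text{for all }u\in E_I\setminus\{0\},\ v\in E_j\setminus\{0\}. \tag{1}$$
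*If $\Phi$ is analytic, then $K_I(R_vx)=K_I(x)$ for all $x\in\Omega$ and all such $v$.*

*Proof.* Let $U$ be the nonempty open set where $\lambda_I$ and $\lambda_j$ are defined and differ. Freeze the remaining players. Write $x=(a,b)\in U$ with $a=x_I$ and $b=x_j$, and set $c=\Phi(x)$. Let $x'=(a,b')$ be any point with $\Phi(x')=c$.

*Step 1: Indifference moves preserve $U$.* Since $b$ is not a best response to $a$, neither is $b'$. Hence $\nabla_j\Phi(x')\neq0$. The implicit function theorem gives $C^1$ maps $\beta,\beta'$ near $a$, with $\beta(a)=b$ and $\beta'(a)=b'$, whose graphs lie in $\{\Phi=c\}$.

By invariance under $j$'s moves, $w$ takes a single value $h(\alpha)$ at all points of level $c$ with first component $\alpha$. Differentiating $h(\alpha)=w(\alpha,\beta(\alpha))=w(\alpha,\beta'(\alpha))$ gives
$$\nabla h(a)=(\lambda_I-\lambda_j)(x)\,\nabla_I\Phi(x)=\nabla_Iw(x')-\lambda_j(x')\,\nabla_I\Phi(x').$$
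This vector is nonzero because $x\in U$. If $\nabla_I\Phi(x')$ vanished, so would $\nabla_Iw(x')$, and the right side would be zero. Hence $\lambda_I(x')$ is defined and differs from $\lambda_j(x')$, so $x'\in U$.

This step did not use $d_I\ge2$. Exchanging the roles of $I$ and $j$ shows that joint indifference moves of $I$ also preserve $U$.

*Step 2: The two indifference surfaces coincide.* Let
$$S=\{\alpha:\Phi(\alpha,b)=c\},\qquad S'=\{\alpha:\Phi(\alpha,b')=c\}.$$
Both are compact connected hypersurfaces through $a$. By invariance under the moves of $I$, both lie in $\{h=h(a)\}$ near $a$. That set is a $C^1$ hypersurface near $a$, because $\nabla h(a)\ne0$. So $S$ and $S'$ coincide near $a$.

By Step 1, $(\alpha,b)\in U$ for every $\alpha\in S$. The same argument therefore applies at every point of $S\cap S'$. This intersection is thus nonempty, open and closed in both surfaces, and $S=S'$. Taking convex hulls gives $K_I(x)=K_I(x')$.

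*Step 3: Continuation.* For $u\in E_I\setminus\{0\}$, the number $t_u(x)$ is determined by $x_I$ and $K_I(x)$. Step 2 therefore gives (1) on $U$. If $\Phi$ is analytic, (1) extends to $\Omega$ for each fixed $u$ and $v$. Since $K_I(x)$ is the union over $u$ of the segments from $x_I$ to $x_I+t_u(x)u$, the last claim follows. ∎

**Lemma B.3 (Rigidity at the equilibrium).** *If $\Phi$ is analytic, the interaction graph is connected and $W$ is infinite, then every analytic invariant $w$ is trivial.*

*Proof.* Assume $x^\star=0$ and $\Phi(0)=0$. We show by induction on $n$ that $w-p_n(\Phi)=O(\|x\|^n)$ for some polynomial $p_n$. Take $p_0=0$.

Given $p_n$, let $h$ be the Taylor term of degree $n$ of the invariant $w-p_n(\Phi)$. Comparing terms of degree $n$ in the invariance identities shows that $h$ is $W$-invariant. By (EP), it is $O(A)$-invariant. So $h=0$ if $n$ is odd, and $h$ is a multiple of $\langle Ax,x\rangle^{n/2}$ if $n$ is even. In the even case, subtracting a multiple of $\Phi^{n/2}$ completes the step.

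Now $dw\wedge d\Phi=d(w-p_n(\Phi))\wedge d\Phi$ for every $n$. This analytic form vanishes to infinite order at $0$, so it vanishes on $\Omega$. Hence $w$ is constant on the connected level sets of $\Phi$. ∎

### B.2 Proof of Theorem 3.1

**Proof of part 1.** Let $\Psi$ be a rival, and apply Lemma A.1 with $w=\Psi$. There are at least two equivalence classes. If some class $I$ has $d_I\ge2$, Lemma B.2 applies to every $j\notin I$, so $\Phi$ is separable. Otherwise every class consists of one scalar player, and Lemma B.1 shows that $\Phi$ is periodic.

**Proof of part 2.** Suppose that $\Psi$ is analytic and $\Phi$ is not separable. By the preceding argument, $\Phi$ is periodic and all classes are singletons.

The group $W$ is the product of the groups of the components of the interaction graph. Suppose that some component $I$ has an infinite group. Then $|I|\ge2$.

For each feasible value $z$ of $x_{-I}$, let $A(z)$ be the Hessian of $\Phi(\cdot,z)$ at its minimizer. That point is fixed by $R_i$ for all $i\in I$. Differentiating $(R_iR_j)^{m_{ij}}=\mathrm{id}$ there shows that the angle $\theta_{ij}(z)$ of $A(z)$ lies in $(\pi/m_{ij})\mathbb Z$. The angle is continuous in $z$, which ranges over a convex set, so it is constant.

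Thus every slice has the same angles as the slice through $x^\star$. It has a connected interaction graph and an infinite group. By Lemma B.3, $\Psi(\cdot,z)$ is a function of $\Phi(\cdot,z)$ for every $z$. All members of $I$ are then equivalent, a contradiction.

**Proof of part 3.** By Lemma 2.3, it suffices to find a nontrivial analytic invariant.

If $\Gamma$ is finite, fix $x^0\ne x^\star$ and let $w(x)=\prod_{g\in\Gamma}\|g(x)-x^0\|^2$. This invariant vanishes exactly on the finite orbit of $x^0$. The level set of $x^0$ is infinite, so $w$ is nontrivial.

If $\Phi$ is separable with coalition $I$, let $w(x)=\operatorname{vol}(K_I(x))^2$. Moves of members of $I$ preserve $K_I$ by its definition, and moves of outsiders preserve it by assumption. The function $w$ vanishes exactly where $\nabla_I\Phi=0$, and this set contains points other than $x^\star$. A ray from $x^\star$ in a direction of $E_I$ meets every non-minimal level at a point where $w>0$. So $w$ is nontrivial.

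It remains to show that $w$ is analytic. Let $b(z)$ and $m(z)$ be the minimizer and minimum of $\Phi(\cdot,z)$; both are analytic. For a unit vector $u\in E_I$, Taylor's formula gives
$$\Phi(b(z)+ru,z)-m(z)=r^2B(r,u,z),$$
with $B$ positive and analytic. The map $r\mapsto r\sqrt{B}$ has positive derivative. Its inverse $\rho(\sigma,u,z)$ is therefore analytic where $m(z)+\sigma^2<\sup\Phi$, and it satisfies $\rho(-\sigma,-u,z)=-\rho(\sigma,u,z)$.

With $k=d_I$, put
$$V(\sigma,z)=\frac1k\int_{\mathbb S^{k-1}}\rho(\sigma,u,z)^k\,du .$$
Then $V^2$ is analytic and even in $\sigma$, so it is an analytic function of $(\sigma^2,z)$. By polar coordinates, $w(x)$ is its value at $\sigma^2=\Phi(x)-m(x_{-I})$ and $z=x_{-I}$. ∎

### B.3 Proofs of Corollaries 3.2 and 3.3

The first claim of Corollary 3.2 follows from parts 1 and 3 of Theorem 3.1. For two scalar players, a rival forces periodicity by Lemmas A.1 and B.1. Conversely, periodicity makes $\Gamma$ a finite dihedral group, and part 3 applies.

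For Corollary 3.3, suppose that $\Phi$ is separable with coalition $I$. Then (1) holds on $\Omega$ for every $j\notin I$. Differentiating it at $x^\star$ in the direction $v$ gives $\langle Au,v\rangle=0$, so the graph is disconnected. Also, periodicity forces scalar actions and $\theta_{ij}\in\pi\mathbb Q$ for all pairs. Both claims now follow from Theorem 3.1. ∎

### B.4 Proof of Proposition 3.4

*Step 1: A group action.* Let $W_0$ be the group of permutations and even sign changes of the coordinates of $y\in\mathbb R^5$. Let $\pi:W_0\to S_5$ forget the signs. Suppose that $X_1,\dots,X_5$ are commuting polynomial vector fields with three properties:

- they are tangent to the spheres centered at $0$;
- they vanish to order at least two at $0$;
- they satisfy $g_*X_k=X_{\pi(g)k}$ for all $g\in W_0$.

For $v\in\mathbb R^5$, let $\tau_v$ be the time-one flow of $\sum_kv_kX_k$. Then $g\tau_vg^{-1}=\tau_{\pi(g)v}$. So $\mathbb R^5\rtimes W_0$ acts analytically and preserves $\|y\|$.

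Take the basis $\alpha_k=e_k-e_{k+1}$ for $k\le4$ and $\alpha_5=e_1+e_5$, with Euclidean reflections $r_1,\dots,r_5\in W_0$. Define
$$G_k=r_k\quad(k\le4),\qquad G_5=\tau_{e_1-e_5}\,r_5 .$$
The homomorphism $\mathbb R^5\rtimes W_0\to\mathbb R^5\rtimes S_5$ has finite kernel. It sends these five elements to the reflections in the hyperplanes $v_k=v_{k+1}$ and $v_1-v_5=1$. These are the standard generators of the affine symmetric group (Humphreys, 1990, Chapter 4). Any four of them generate a finite group. The group generated by all five contains the translations by integer vectors with coordinate sum zero.

It follows that $\Gamma_j=\langle G_k:k\ne j\rangle$ is finite for every $j$. Squaring a preimage of a translation shows that $\langle G_1,\dots,G_5\rangle$ contains $\tau_{2v}$ for every integer vector $v$ with sum zero.

*Step 2: The game.* Let $\omega_1,\dots,\omega_5$ be the linear forms dual to $\alpha_1,\dots,\alpha_5$. As in Bochner's averaging argument, set
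$$x_j=\frac1{|\Gamma_j|}\sum_{g\in\Gamma_j}\omega_j\circ g .$$
We have $DG_k(0)=r_k$, and $\omega_j\circ r_k=\omega_j$ for $k\ne j$. Hence $dx_j(0)=\omega_j$, and the $x_j$ are analytic coordinates near $0$.

Take these coordinates as the actions. Let $\Phi=\|y\|^2$, and let $\Omega$ be the image of a small ball centered at $0$. Then $\Phi$ is regular, with $A_{jk}=2\langle\alpha_j,\alpha_k\rangle$.

The map $G_j$ preserves $\Phi$ and every $x_k$ with $k\neq j$. So it equals $R_j$ outside its fixed set. That set is nowhere dense by analyticity, so $G_j=R_j$ on $\Omega$. The game is therefore periodic, and $W$ is finite. Its interaction graph is a five-cycle, so it is not separable by Section B.3.

*Step 3: An identifiable choice.* Take $X_k=\|y\|^2y_k\partial_k-y_k^2\sum_ly_l\partial_l$. These fields generate the commuting flows
$$\tau_v(y)=\|y\|\frac{Dy}{\|Dy\|},\qquad D=\operatorname{diag}\big(e^{v_k\|y\|^2}\big),$$
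and they have the three required properties. Let $v=(8,-2,-2,-2,-2)$. Under iteration of $\tau_v\in\Gamma$, every $y$ with $y_1\ne0$ converges to $\operatorname{sgn}(y_1)\|y\|e_1$. Hence $\Gamma$ is infinite. Every continuous invariant is constant on each of the two open hemispheres, and so on the whole sphere. This game is identifiable.

*Step 4: A choice with a rival.* We use the Möbius invariance of cross-ratios, a classical device for reducing the number of parameters of a polynomial (see Buhler and Reichstein, 1997). Let $z_k=y_k^2$ and $p_r=\sum_kz_k^r$, with $p_0=5$. Define
$$Y=\sum_k(a+bz_k+cz_k^2)\frac{\partial}{\partial z_k},\qquad (a,b,c)=(p_0,p_1,p_2)\times(p_1,p_2,p_3).$$
Then $Yp_1=Yp_2=0$. When the $z_k$ are distinct, $c=5p_2-p_1^2>0$, so $Y\ne0$. At each point $Y$ is an infinitesimal Möbius transformation of the $z_k$, so it annihilates their cross-ratios.

Let $\chi_k$ be a cross-ratio of the four numbers $(z_l)_{l\ne k}$, and let
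$$f_k=\frac{(\chi_k^2-\chi_k+1)^3}{\chi_k^2(\chi_k-1)^2}.$$
This rational function is symmetric in those four numbers. Its denominator divides $\Delta=\prod_{k<l}(z_k-z_l)^2$. Set $Z=\Delta\,z_1\cdots z_5\,Y$ and $X_k=f_kZ$.

Since $\partial/\partial z_k=\partial_k/(2y_k)$, the $X_k$ are polynomial fields in $y$. They vanish to order at least two, are tangent to spheres, and are equivariant. They commute because $Zf_k=0$ for all $k$.

The function $p_2=\sum_ky_k^4$ is a nontrivial analytic invariant, so Lemma 2.3 gives an analytic rival. Finally, $X_1-X_2\ne0$. If $P$ is its lowest-order term, then $\tau_{2n(e_1-e_2)}(y)=y+2nP(y)+\text{higher-order terms}$. These elements of $\Gamma$ are distinct for distinct integers $n$. ∎

### B.5 Proof of Theorem 3.5

Fix a coordinate vector $u_i\in E_i$ for each player. For $i\ne j$, $m\ge1$ and an open ball $B$ with rational center and radius, let $\mathcal F_{i,j,m,B}$ be the set of $\Phi\in\mathcal F$ with $(R_{u_i}R_{u_j})^m=\mathrm{id}$ on $B$. These countably many sets are closed, because $R_u(x)$ is continuous in $(\Phi,x)$.

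*They contain every potential with a rival.* A rival gives two inequivalent players $i,j$. If both are scalar, apply Lemma B.1. Otherwise assume $d_i\ge2$, and apply Lemma B.2 with $I=\{i\}$, $u=u_i$ and $v=u_j$. For $x\in U$, identity (1) gives
$$R_uR_vx=R_ux+t_v(x)v .$$
This point has the same level as $R_ux$, so it equals $R_vR_ux$ whenever $t_v(x)\neq0$. By continuity, $R_uR_v=R_vR_u$ on $U$. Hence $(R_uR_v)^2=\mathrm{id}$ on $U$.

*They have empty interior.* Given $\Phi\in\mathcal F$, convolve it with a narrow Gaussian. Then take a convex combination that puts small weight on $(\mu+L)\|x\|^2/4$. This gives a nearby analytic potential whose Hessian bounds are uniformly strict. Let $x^\star$ be its minimizer, and add $\eta\langle u_i,x-x^\star\rangle\langle u_j,x-x^\star\rangle$.

For all but countably many small $\eta$, the $A$-angle between $u_i$ and $u_j$ is not in $\pi\mathbb Q$. Then $(R_{u_i}R_{u_j})^m$ is not the identity near $x^\star$. By analyticity, it is not the identity on $B$. ∎

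### B.6 Proof of Theorem 3.6

If $p$ is affine, then $\Gamma=S_{N+1}$, and Theorem 3.1 gives a rival.

Conversely, suppose that there is a rival. By Lemmas A.1 and B.1, $(R_jR_i)^m=\mathrm{id}$ on $\Omega$ for some $i\neq j$ and $m\ge1$. Fix the total output $Z\in(0,\bar Q)$ of the other firms. Write $\ell=\bar Q-Z$ and $(a,b)=(q_i,q_j)$.

*Step 1: Extension to the boundary.* For $0\le b<\ell$, the profit $a\mapsto a\,p(Z+a+b)$ is strictly log-concave on $(0,\ell-b)$ and vanishes at both ends. Pairing points of equal profit defines a decreasing involution $r(\cdot,b)$ of $[0,\ell-b]$. Set $r(0,\ell)=0$.

The map $r$ is continuous on the closed triangle $\{a,b\ge0,\ a+b\le\ell\}$. Indeed, let $(a_n,b_n)\to(a,b)$ with $b<\ell$. The unique maximizer of profit is continuous in $b$. So any limit point of $r(a_n,b_n)$ has the same profit as $a$ and lies weakly on the other side of the maximizer, and hence equals $r(a,b)$. Continuity at $(0,\ell)$ follows from $0\le r\le\ell-b$.

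Thus $R_i(a,b)=(r(a,b),b)$ and $R_j(a,b)=(a,r(b,a))$ extend continuously to the closed triangle. The identity $(R_jR_i)^m=\mathrm{id}$ extends with them.

*Step 2: A circuit of the boundary.* Let $\sigma(b)=r(b,0)$ and $\iota(b)=\ell-b$. Applying $R_i$ and $R_j$ alternately gives
$$(\iota b,b)\to(0,b)\to(0,\sigma b)\to(\iota\sigma b,\sigma b)\to(\iota\sigma b,0)\to(\sigma\iota\sigma b,0)\to(\sigma\iota\sigma b,\ \iota\sigma\iota\sigma b).$$
So $(R_jR_i)^3$ acts on the edge $a+b=\ell$ by $b\mapsto(\iota\sigma)^2b$. The increasing homeomorphism $\iota\sigma$ of $[0,\ell]$ therefore has finite order, and so it is the identity.

Hence $\sigma=\iota$, which means that $a\,p(Z+a)=(\ell-a)\,p(\bar Q-a)$. With $a'=\ell-a$, this reads
$$\frac{p(\bar Q-a')}{a'}=\frac{p(\bar Q-a)}{a}.$$
Since $N\ge3$, the total $Z$ is arbitrary in $(0,\bar Q)$. The identity thus holds for all $a,a'>0$ with $a+a'<\bar Q$. Comparing any two values of $a$ with one small $a'$ shows that $p(\bar Q-a)/a$ is constant. So $p$ is affine. ∎

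## Appendix C. Proofs for Section 4: Learning Joint Comparisons

### C.1 Proof of Theorem 4.1

**(c) implies (a).** Any ordinal potential $\Psi$ satisfies $\Psi(y)<\Psi(x)$ whenever $\Phi(y)<\Phi(x)$. If $\Phi(y)=\Phi(x)>0$, apply this to $(1-s)y$ and let $s\downarrow0$ to get $\Psi(y)\le\Psi(x)$. By symmetry, $\Psi(y)=\Psi(x)$. So $\Psi$ is an increasing function of $\Phi$.

**(a) implies (b).** If $I$ is a proper component of the graph, then $\langle A_{II}x_I,x_I\rangle$ is a nontrivial analytic invariant, and Lemma 2.3 gives a rival. If $W$ is finite, then all actions are scalar and $\Gamma=W$, so Theorem 3.1 gives a rival.

**(b) implies (c).** Write $|x|=\langle Ax,x\rangle^{1/2}$. By (EP), $W$ is dense in $O(A)$.

*Step 1: Shortened reflections.* For $0<\delta<1/2$ and $u\in E_i\setminus\{0\}$, the map $\delta\,\mathrm{Id}+(1-\delta)s_u$ is invertible and changes only player $i$'s action. At each point, it either does nothing or strictly lowers $\Phi$. For a word $g$ in the reflections, let $g_\delta$ be the same word in these shortened maps. After idle steps are deleted, $g_\delta$ traces an improvement path from any $z$ to $g_\delta z$. Also, $g_\delta\to g$ as $\delta\to0$.

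*Step 2: Nearby levels.* Let $p=A^{-1}\mathbf 1/|A^{-1}\mathbf 1|$, so that $\nabla\Phi(p)$ has positive coordinates. Choose $\tau_0>0$ such that this remains true on the cube $\|z-p\|_\infty\le2\tau_0$. Set $r_0=|p+\tau_0\mathbf 1|>1$.

Suppose that $1<|x|/|y|\le r_0$, and rescale so that $|y|=1$. There is $\tau\in(0,\tau_0]$ with $|p+\tau\mathbf 1|=|x|$, and it satisfies $\tau\ge(|x|-1)/|\mathbf 1|$. By density, there are words $g,h$ with
$$\|gx-(p+\tau\mathbf 1)\|_\infty<\tau/3,\qquad\|h^{-1}y-p\|_\infty<\tau/3. \tag{2}$$
For small $\delta$, the points $x'=g_\delta x$ and $y'=(h_\delta)^{-1}y$ satisfy the same inequalities. Both lie in the cube, and $x'>y'$ in every coordinate. Lowering the coordinates one at a time is an improvement path from $x'$ to $y'$. Together with Step 1, this gives a path from $x$ to $y$.

*Step 3: Arbitrary levels.* If $r_0<|x|/|y|\le4$, split this ratio into a bounded number of equal factors in $(\sqrt{r_0},r_0]$, and apply Step 2 to each factor.

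If $|y|<|x|/4$, choose $e\in E_1$ with $|e|=1$. Go from $x$ to $|x|e/2$ by the preceding cases. Then move to $2|y|e$ in one step. If $y\ne0$, continue to $y$ by the preceding cases.

**The length bound.** Finitely many of the reflections already generate a dense subgroup of $O(A)$. To see this, start with the coordinate vectors. For each $i$ with $d_i\ge2$, add a vector of $E_i$ whose $A$-angles with the coordinate vectors of $E_i$ lie outside $\pi\mathbb Q$. The resulting group is infinite and irreducible, so (EP) applies.

Products of two of these reflections generate a dense subgroup of $SO(A)$. For $d\ge3$, this group is compact, connected and semisimple, and it is transitive on spheres. By (V), the words in (2) can be taken of length $O(\log^3(2+1/\tau))$.

The hypothesis gives $|x|\ge(1+\varepsilon/2)|y|$. The path uses Step 2 a bounded number of times, each time with $\tau\ge c_A\varepsilon$ for a constant $c_A>0$. The bound follows. ∎

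### C.2 Proof of Proposition 4.2

Normalize $\Psi_n(0)=0$. Strict improvements form an open set of unilateral pairs, and the queries are dense. Hence any locally uniform subsequential limit $\Psi$ of positive multiples of the $\Psi_n$ satisfies
$$\Psi(y)\le\Psi(x)\quad\text{for every unilateral pair with }\Phi(y)<\Phi(x). \tag{3}$$

We first show that $\nabla\Psi_n(0)$ is bounded. Otherwise, a subsequence of $\Psi_n/\|\nabla\Psi_n(0)\|$ converges to a nonzero linear function $\Lambda$. For every nonzero $u\in E_i$, the move from $x^\star-u$ to $x^\star$ is a strict improvement. By (3), $\Lambda(u)\le0$ for all such $u$. This forces $\Lambda=0$, a contradiction.

By the Arzelà–Ascoli theorem, every subsequence of $(\Psi_n)$ therefore has a further subsequence converging in $C^1$ on compact sets to some $\Psi\in\mathcal C$.

Let $x\ne y$ be an indifferent unilateral pair. Every interior point of the segment between them strictly improves on both. Letting that point tend to each endpoint in (3) gives $\Psi(x)=\Psi(y)$. So $\Psi$ is a strictly convex invariant.

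By Lemma A.2 and identifiability, $\Psi$ is an increasing function of $\Phi$. It therefore has the same ranking as $\Phi$, and the same unit gradient away from $x^\star$. Since this holds for every subsequential limit, both claims follow. ∎
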